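\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\kl}{\textnormal{KL}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}

\title{\bf On a Necessary Condition for Posterior Inconsistency:\\ A Short Proof via a Critical Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kullback--Leibler support does not guarantee that a posterior distribution is Hellinger consistent. In studying this failure, Bariletto and Walker proved that, if the posterior keeps returning to densities with likelihood ratio between $e^{\alpha n}$ and $e^{\beta n}$, then for some $\gamma\in[\alpha,\beta]$ the densities with likelihood ratio roughly $e^{\gamma n}$ have prior mass roughly $e^{-\gamma n}$ infinitely often. Their proof obtains $\gamma$ as the limit of a recursive construction. We give a short, self-contained proof with no recursion. We define $\gamma$ outright as the level above which the posterior mass of this range vanishes, and a single subtraction then handles every window around it. The theorem follows in full, with an explicit $\gamma$ and symmetric windows of any prescribed width. So does the almost sure version in the authors' revised paper.
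\end{abstract}

\section{Introduction}

This article concerns the failure of posterior consistency in Bayesian density estimation. By a theorem of Schwartz \cite{schwartz}, the posterior is weakly consistent at every density in the Kullback--Leibler (KL) support of the prior. Consistency in the Hellinger distance holds under further restrictions on the prior \cite{bsw,ggr,walker}, and Barron's counterexample \cite{barron,bsw} shows that some restriction is needed. Walker, Lijoi and Pr\"unster \cite{wlp} traced the difficulty to densities that track the data, a viewpoint recently applied to Gaussian mixtures in \cite{bw-mixtures}.

Bariletto and Walker \cite{bw} asked what inconsistency forces on the prior. For a class of models that includes Barron's, they showed that Hellinger inconsistency implies a property they call $(\alpha,\beta)$-inconsistency (Definition~\ref{def:ab}). Their main result \cite[Theorem~4]{bw} deduces from this property that there is a level $\gamma$ of the normalized log-likelihood ratio near which the prior mass decays at exponential rate close to $\gamma$, infinitely often with positive probability. A revised version \cite[Theorem~2]{bw-revised} uses the Hewitt--Savage law to obtain an almost sure statement.

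These two versions contain the only earlier proofs we know of, and both are organized around a search for $\gamma$. The interval $[\alpha,\beta]$ is bisected repeatedly. Each stage selects a subinterval, a new lower bound on its posterior mass, and a new event of positive probability. The prior mass is estimated on each selected interval, the midpoints are shown to converge, and the estimates are finally recentered at the limit.

Our contribution is to remove this search. The posterior mass of a narrow window has no monotonicity in the position of the window, but the mass of a tail does. The levels at which the tail mass fails to vanish therefore form a half-line, and we take $\gamma$ to be its endpoint. The mass of any window around $\gamma$ is at least a tail mass that does not vanish minus one that does. This one inequality replaces the recursion, the sequences it generates, the limit argument and the recentering. It also identifies $\gamma$ and lets us prescribe the window.

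The other ingredients are not new. The estimate of the posterior denominator is classical, and we include its proof. Bounding the likelihood ratio on a window by its extreme values is as in \cite{bw}, and the use of the Hewitt--Savage law for the almost sure version is due to \cite{bw-revised}. Trading nested intervals for a supremum is a familiar device in real analysis.

Section~\ref{sec:setup} fixes notation and estimates the denominator. Section~\ref{sec:main} proves the theorem and then its almost sure version. Section~\ref{sec:conclusion} contains closing remarks.

\section{Setup and a preliminary result}\label{sec:setup}

Let $\Pi$ be a prior on a family $\FF$ of probability densities with respect to a $\sigma$-finite measure $\lambda$ on a sample space $\XX$. As usual, $(f,x)\mapsto f(x)$ is taken to be jointly measurable. The observations $X_1,X_2,\dots$ are iid from $F_\star$, with density $f_\star$, and probabilities and expectations refer to their joint law $F_\star^\infty$. Write
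\[
R_n(f):=\prod_{i=1}^n\frac{f(X_i)}{f_\star(X_i)},\qquad
L_n(f):=n^{-1}\ln R_n(f),\qquad
Z_n:=\int_\FF R_n(f)\,\Pi(\mathrm df).
\]
The posterior is given by Bayes' formula,\footnote{For definiteness, set $R_n=0$ if $f_\star(X_i)=0$ for some $i\le n$, and let the posterior equal $\Pi$ if $Z_n\notin(0,\infty)$. Under the assumption of Lemma~\ref{lem:Z}, both cases have probability zero.}
\begin{equation}\label{eq:bayes}
\Pi(B\mid X_{1:n})=Z_n^{-1}\int_B R_n(f)\,\Pi(\mathrm df).
\end{equation}

\begin{definition}
Let $\kl(f_\star,f):=\int_\XX f_\star\ln(f_\star/f)\,\mathrm d\lambda$. We say that $f_\star$ is in the \emph{KL support} of $\Pi$ if $K_\tau:=\{f\in\FF:\kl(f_\star,f)<\tau\}$ has positive prior mass for every $\tau>0$.
\end{definition}

Under this condition, the denominator in \eqref{eq:bayes} is negligible on the exponential scale. The lower bound goes back to \cite{schwartz}, and we give the standard argument for it; see \cite[Lemma~4]{bsw}.

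\begin{lemma}\label{lem:Z}
If $f_\star$ is in the KL support of $\Pi$, then almost surely $0<Z_n<\infty$ for all $n$ and $n^{-1}\ln Z_n\to0$.
\end{lemma}

\begin{proof}
Since $\EE R_n(f)\le1$ for every $f$, Tonelli's theorem gives $\EE\sum_n n^{-2}Z_n<\infty$. So, almost surely, every $Z_n$ is finite and $Z_n=o(n^2)$.

Fix $\tau>0$. For each $f\in K_\tau$, the strong law gives $L_n(f)\to-\kl(f_\star,f)>-\tau$, and hence $e^{\tau n}R_n(f)\to\infty$, almost surely. By Fubini's theorem, almost surely this divergence holds for $\Pi$-almost every $f\in K_\tau$. As $\Pi(K_\tau)>0$, Fatou's lemma yields $e^{\tau n}Z_n\to\infty$ almost surely. Taking $\tau=1,1/2,1/3,\dots$ proves the limit. Positivity for all $n$ follows because $Z_n=0$ forces $Z_m=0$ for all $m\ge n$.
\end{proof}

\section{The necessary condition}\label{sec:main}

For $0<\beta<\infty$ and $t\in\RR$, consider the posterior tail of $L_n$, truncated at $\beta$:
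\[
T_n(t):=\Pi(\{f\in\FF:t\le L_n(f)\le\beta\}\mid X_{1:n}).
\]
It is nonincreasing in $t$ and equals zero for $t>\beta$. In this notation, the hypothesis introduced in \cite{bw} reads as follows.

\begin{definition}\label{def:ab}
For $0<\alpha\le\beta<\infty$, the posterior is \emph{$(\alpha,\beta)$-inconsistent} if, for some $\delta>0$, the event that $T_n(\alpha)>\delta$ infinitely often has positive probability.
\end{definition}

In words, the tail starting at $\alpha$ has a positive probability of not vanishing. We ask how far the starting point can be raised before this property is lost.

\begin{definition}\label{def:gamma}
The \emph{critical level} is the nonrandom quantity
\[
\gamma:=\sup\big\{t\in\RR: F_\star^\infty\big(T_n(t)\not\to0\big)>0\big\}.
\]
\end{definition}

The next statement is Theorem~4 of \cite{bw}, with explicit choices for the constants whose existence is asserted there.

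\begin{theorem}\label{thm:main}
Let $f_\star$ be in the KL support of $\Pi$, and let the posterior be $(\alpha,\beta)$-inconsistent. Then there is $\gamma\in[\alpha,\beta]$ with the following property. For every $\chi>0$ there are $\mu_1,\mu_2\ge0$ with $\mu_1+\mu_2\le\chi$ such that, with positive probability, for all $\tau_1,\tau_2>0$,
\begin{equation}\label{eq:main}
\gamma-\mu_1-\tau_1\le-n^{-1}\ln\Pi\big(\{f\in\FF:\gamma-\mu_1\le L_n(f)\le\gamma+\mu_2\}\big)\le\gamma+\mu_2+\tau_2
\end{equation}
infinitely often. One may take $\gamma$ to be the critical level and $\mu_1=\mu_2=\chi/2$.
\end{theorem}

\begin{proof}
The set in Definition~\ref{def:gamma} contains $\alpha$ and no $t>\beta$, so $\gamma\in[\alpha,\beta]$. Put $\mu:=\chi/2$, $B_n:=\{f\in\FF:|L_n(f)-\gamma|\le\mu\}$ and $q_n:=\Pi(B_n\mid X_{1:n})$. Then
\begin{equation}\label{eq:difference}
q_n\ge T_n(\gamma-\mu)-T_n(\gamma+\mu).
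\end{equation}
By the definition of $\gamma$ and monotonicity, $T_n(\gamma-\mu)\not\to0$ with positive probability, whereas $T_n(\gamma+\mu)\to0$ almost surely. Hence the event $E_\mu:=\{q_n\not\to0\}$ has positive probability.

By \eqref{eq:bayes}, $Z_nq_n$ is the prior integral of $R_n$ over $B_n$, so
\begin{equation}\label{eq:sandwich}
e^{(\gamma-\mu)n}\,\Pi(B_n)\le Z_nq_n\le e^{(\gamma+\mu)n}\,\Pi(B_n).
\end{equation}
On $E_\mu$, the numbers $q_n\le1$ stay bounded away from zero along a subsequence. By Lemma~\ref{lem:Z}, almost surely on $E_\mu$ we have $n^{-1}\ln(Z_nq_n)\to0$ along that subsequence. Taking logarithms in \eqref{eq:sandwich} and dividing by $n$ gives \eqref{eq:main}, for any $\tau_1,\tau_2>0$, at all large $n$ in the subsequence.
\end{proof}

\subsection{The almost sure version}

The strengthening in \cite{bw-revised} holds with the same $\gamma$. As there, we use the Hewitt--Savage law \cite{hs}: an event determined by an iid sequence, and unchanged by every permutation of finitely many of its terms, has probability zero or one.

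\begin{theorem}\label{thm:as}
Under the assumptions of Theorem~\ref{thm:main}, let $\gamma$ be the critical level and let $(\varepsilon_k)_{k\in\NN}$ be any sequence of positive numbers. Almost surely, there are $n_1<n_2<\cdots$ such that, for all $k$,
\[
\Big|-n_k^{-1}\ln\Pi\big(\{f\in\FF:|L_{n_k}(f)-\gamma|\le\varepsilon_k\}\big)-\gamma\Big|\le2\varepsilon_k.
\]
\end{theorem}

\begin{proof}
In the preceding proof, $q_n$ is a symmetric function of $X_1,\dots,X_n$. Permuting finitely many observations thus changes only finitely many $q_n$ and leaves $E_\mu$ unchanged. Having positive probability, $E_\mu$ has probability one. So, almost surely, for every $k$, \eqref{eq:main} holds infinitely often with $\mu_1=\mu_2=\tau_1=\tau_2=\varepsilon_k$. Starting from $n_0:=0$, let $n_k$ be the first such index after $n_{k-1}$.
\end{proof}

For $\alpha<\beta$, the choice $\varepsilon_k=(\beta-\alpha)2^{-k}$ gives Theorem~2 of \cite{bw-revised}. The error bound $(\beta-\alpha)2^{-(k-1)}$ is the same, and the window radius, written there as $O(2^{-k})$, is now exactly $\varepsilon_k$.

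\section{Conclusion}\label{sec:conclusion}

Once $\gamma$ is defined as the critical level, the necessary condition of Bariletto and Walker follows from the subtraction \eqref{eq:difference}, Bayes' formula and the classical estimate of its denominator. The definition also gives $\gamma$ a meaning: it is the highest exponential rate of the likelihood ratio, up to $\beta$, near which the posterior keeps placing mass. In Barron's counterexample, where the posterior returns to densities with $R_n(f)=2^n$ \cite[Theorem~2]{bw}, taking $\beta=\ln2$ gives $\gamma=\ln2$.

\subsection{Future work}

The proof of Theorem~\ref{thm:main} uses independence and KL support only through Lemma~\ref{lem:Z}. It therefore applies unchanged to dependent observations, with $R_n$ the joint likelihood ratio, whenever the conclusion of that lemma holds. The proof of Theorem~\ref{thm:as} also relies on permutation symmetry, and it would be interesting to know for which dependent models its conclusion survives.

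\end{document}
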